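# On plant-independent asymmetric barrier Lyapunov functions and symmetric cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier Lyapunov function (BLF) is usually written down from the constraint alone, before the plant is considered. For a scalar constraint $-a<e<b$, this can be done without a switching function. We determine when the same is possible for a vector error, with the lower bound taken in the order of a proper convex cone and the upper bound imposed on a positive linear functional. We call a BLF *plant-independent* if it is $C^2$, has a quadratic lower bound, and is nonincreasing along every linear system that respects the constraint. We prove that such a function exists for all choices of the bounds and the functional if and only if the cone is symmetric, that is, homogeneous and self-dual. No regularity of the cone is assumed. For symmetric cones the function is explicit, real-analytic and strongly convex, and in dimension one it is the unified logarithmic BLF of Rayabagi, Kumar, Pal and Mukherjee. We also show that the construction of a quadratic Lyapunov function from two linear certificates, familiar from positive systems, is available exactly on symmetric cones. For these cones we obtain a safe feedback for underactuated linear plants with unknown drift, provided that some linear feedback makes the constraint set contractive.

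## I. Introduction

Limits on the outputs of a physical system are often coupled. Concentrations must be positive and share a finite supply, a contact force must lie in a friction cone and have a bounded normal component, and a covariance must be positive definite and have a bounded trace. Barrier Lyapunov functions enforce constraints through a Lyapunov function that diverges at the boundary. A logarithmic BLF for a symmetric interval was used in [2]. In [3], asymmetric intervals were treated by switching between two such functions at the origin. The switch limits differentiability, and it was avoided in [4] with a rational function. Recently, the authors of [1] proposed

$$V(e)=a\log\frac{a}{a+e}+b\log\frac{b}{b-e},\qquad -a<e<b. \tag{1}$$

This function is smooth, and its quadratic lower bound leads to exponential error estimates. It depends on the constraint only.

For several outputs, dependence on the constraint only becomes a substantial requirement. A known and fully actuated drift can be cancelled, and then any smooth strongly convex barrier centered at the origin will serve. Otherwise the BLF has to accommodate the coupling that remains. One would like it to certify at least every linear system that respects the constraint. The Minkowski gauge does so for every convex constraint [5], but it has the same lack of smoothness as the function in [3]. Converse results and constructions such as [6], [7] produce functions that depend on the plant. We therefore ask for which constraints the switching function can be removed without making the BLF depend on the plant.

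Several positive results are known in other terms. The function (1) is a weight-recentered barrier [8]. It is also a multiple of a relative entropy, and relative entropy is nonincreasing along Markov chains [9]. Its matrix version due to Belavkin and Staszewski [10] is monotone under positive trace-preserving maps [11]. For a positive linear system, two positive vectors with $Aa<0$ and $A^Tc<0$ give the Lyapunov matrix $\operatorname{diag}(c_i/a_i)$, whatever $A$ is [12]. Structured quadratic certificates were extended to symmetric cones in [13], [14].

These results assume a symmetric cone, and we are not aware of a converse. Symmetric cones have been characterized by self-scaled barriers [15] and by gauge-reversing maps [16], but both hypotheses already supply a special bijection between cones. Harremoës [17] asked whether suitable entropy functions force a Jordan algebra structure. That question concerns Bregman divergences on one fixed convex body, and differs from ours. The contributions of this article are the following.

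1. We prove that a proper cone admits plant-independent BLFs for all its asymmetric constraints (2) if and only if it is symmetric (Theorem 2). Necessity is the main new result.
2. We prove the converse for cone-preserving systems: every pair of linear certificates determines a common quadratic certificate if and only if the cone is symmetric (also Theorem 2).
3. We extend (1) explicitly to all symmetric cones (Theorem 1). We also settle the existence question for boxes, for sets symmetric about the origin, and for polytopes with an arbitrary set point (Corollary 1).
4. For symmetric cones, we give a feedback that uses only the constraint and the input matrix. It is safe for every linear plant that some linear feedback can make contractive (Theorem 3).

## II. Preliminaries and Problem Formulation

### A. System description

Let $\mathcal C\subset\mathbb R^d$ be a *proper cone*: closed, convex, pointed, and with nonempty interior. Its dual is $\mathcal C^*=\{m:\langle m,p\rangle\ge0\ \forall p\in\mathcal C\}$. We write $p\le q$ for $q-p\in\mathcal C$, and use the same symbol for the order of $\mathcal C^*$ on dual vectors. The symbols $\prec,\preceq$ refer to symmetric matrices, and $|\cdot|$ is the Euclidean norm.

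An *interior pair* is a pair $(a,c)\in\operatorname{int}\mathcal C\times\operatorname{int}\mathcal C^*$. Given such a pair and $b>0$, the error is constrained to

$$\mathcal X(a,b,c)=\{e\in\mathbb R^d:\ a+e\in\operatorname{int}\mathcal C,\ \langle c,e\rangle<b\}. \tag{2}$$

For $\mathcal C=[0,\infty)$ and $c=1$ this is the interval $(-a,b)$. In general it is a bounded open convex set containing the origin. The following definitions apply to any such set $\mathcal X$.

**Definition 1.** A matrix $A$, or the system $\dot e=Ae$, is *safe* if $\exp(tA)\mathcal X\subset\mathcal X$ for all $t\ge0$. For $\kappa>0$, it is *$\kappa$-contractive* if $A+\kappa I$ is safe. It is *contractive* if this holds for some $\kappa>0$.

Since $\exp(t(T-I))$ is a convex combination of $I,T,T^2,\dots$ with positive weight on $I$, we have

$$T\overline{\mathcal X}\subset\overline{\mathcal X}\quad\Longrightarrow\quad T-I\text{ is safe}. \tag{3}$$

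**Definition 2.** A *plant-independent BLF* for $\mathcal X$ is a $C^2$ function $V\colon\mathcal X\to\mathbb R$ such that

- (B1) $V(0)=0$ and $V(e)\ge\Gamma|e|^2$ for some $\Gamma>0$;
- (B2) $V(e)\to\infty$ as $e\to\partial\mathcal X$;
- (B3) $V$ is nonincreasing along every safe linear system.

**Remark 1.** Let $\gamma(e)=\inf\{s>0:e\in s\mathcal X\}$. The function $-\log(1-\gamma(e)^2)$ satisfies (B1)–(B3) for every $\mathcal X$. On an interval it is, up to a factor, the switching BLF of [3] with exponent two. Thus only the $C^2$ requirement can obstruct existence.

Our aim is to find all cones for which every set (2) has a plant-independent BLF.

### B. Preliminary results

*1) Symmetric cones [18, Chs. II–V].* A proper cone is *symmetric* if its linear automorphisms act transitively on its interior and it is self-dual for some inner product. Up to isomorphism, these cones are the products of half-lines, second-order cones, positive semidefinite cones over the reals, complex numbers or quaternions, and one exceptional cone of dimension 27.

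In suitable linear coordinates, a symmetric cone is the cone of squares of a Euclidean Jordan algebra with product $\circ$, unit $\mathbf 1$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Each element has a spectral decomposition $w=\sum_iw_if_i$ with orthogonal idempotents $f_i\ge0$ that sum to $\mathbf 1$. Powers and logarithms are defined through this decomposition and are real-analytic on $\operatorname{int}\mathcal C$.

The map $Q(x)y=2x\circ(x\circ y)-x^2\circ y$ is self-adjoint and maps $\mathcal C$ into itself. For real symmetric matrices it is $Q(x)y=xyx$. We have $Q(x)\mathbf 1=x^2$ and

$$Q(s\mathbf 1-x)y=s^2y-2s\,x\circ y+Q(x)y. \tag{4}$$

For $x\in\operatorname{int}\mathcal C$, the map $Q(x)$ is positive definite, $Q(x)^{-1}=Q(x^{-1})$ and $Q(x^{-1})x=x^{-1}$. The Hessian of $-\operatorname{tr}\log x$ is $Q(x)^{-1}$.

*2) Boundary points of a proper cone.* Let $d\ge2$. A pair $(y,\ell)\in\mathcal C\times\mathcal C^*$ is *complementary* if $\langle\ell,y\rangle=0$. If also $\ell\ne0$, then $\ell$ is a *normal* at $y$. A boundary point is *smooth* if its normal is unique up to scale. Normals at smooth points are called *exposed*. They span the exposed rays of $\mathcal C^*$, and their closed conic hull is $\mathcal C^*$ [19, §18].

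We use the Alexandrov–Mignot theorem [20, Thm. 13.51]. If $\phi\colon\mathbb R^d\to\mathbb R$ is convex, then at almost every $y$ it is differentiable, and there is a matrix $H_0$ such that all subgradients at $y+h$ equal $\nabla\phi(y)+H_0h+o(|h|)$.

**Lemma 1.** There is a dense set of smooth points of $\partial\mathcal C$, called *regular*, with the following property. For a regular point $y$ with normal $\ell$, there is a matrix $H$ such that, for all $h\perp\ell$ and $\theta\in\mathbb R$, there are complementary pairs of the form

$$(y,\ell)+\varepsilon\,(h,\ Hh+\theta\ell)+o(\varepsilon),\qquad\varepsilon\downarrow0 .$$

For the normal $\sigma\ell$ with $\sigma>0$, one may take the matrix $\sigma H$.

*Proof.* Fix $x_0\in\operatorname{int}\mathcal C$ and let
$$\phi(y)=\max\{-\langle m,y\rangle:\ m\in\mathcal C^*,\ \langle m,x_0\rangle=1\}.$$
Then $\partial\mathcal C=\{\phi=0\}$ and $\phi(y+tx_0)=\phi(y)-t$. Hence $\pi(y)=y+\phi(y)x_0$ maps $\mathbb R^d$ continuously onto $\partial\mathcal C$. It preserves the set of points where the Alexandrov–Mignot expansion holds, so such points are dense in $\partial\mathcal C$. They are smooth, with normal $\ell=-\nabla\phi(y)$.

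For $h\perp\ell$ we have $\pi(y+\varepsilon h)=y+\varepsilon h+o(\varepsilon)$. The negative of any subgradient at $y+\varepsilon h$ is complementary to this point and equals $\ell-\varepsilon H_0h+o(\varepsilon)$. Multiplying it by $\sigma(1+\varepsilon\theta)$ proves the claim with $H=-H_0$. ∎

*3) Danskin's theorem [21].* Let $\psi(x,\omega)$ and $\nabla_x\psi(x,\omega)$ be continuous, with $\omega$ in a compact set. Then $\max_\omega\psi(x,\omega)$ is locally Lipschitz. Its one-sided derivative in the direction $\xi$ is the maximum of $\langle\nabla_x\psi,\xi\rangle$ over the maximizers $\omega$.

## III. Barrier Lyapunov function on symmetric cones

In this section $\mathcal C$ is symmetric. The family (2) is preserved by linear changes of coordinates, so we may work in the Jordan algebra. Define

$$V(e)=-\big\langle Q(a^{1/2})c,\ \log\big(\mathbf 1+Q(a^{-1/2})e\big)\big\rangle+b\log\frac{b}{b-\langle c,e\rangle}. \tag{5}$$

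For $d=1$ and $c=1$ this is (1). To analyze it we need the inequalities of Kadison [22] and Choi [23]. We include a proof that covers all Euclidean Jordan algebras.

**Lemma 2.** Let $T$ be a linear map between Euclidean Jordan algebras that maps cone into cone.

a. If $T\mathbf 1\le\mathbf 1$, then $(Tv)^2\le T(v^2)$ for all $v$.

b. If $T\mathbf 1=\mathbf 1$, then $T\log w\le\log Tw$ for all $w$ in the interior of the cone.

*Proof.* a. Write $v=\sum_{i\ge1}v_if_i$, $p_i=Tf_i$ and $y=Tv$. Put $v_0=0$ and $p_0=\mathbf 1-T\mathbf 1$. By (4),
$$0\le\sum_{i\ge0}Q(v_i\mathbf 1-y)p_i=T(v^2)-y^2 .$$

b. Write $w=\sum_iw_if_i$, $p_i=Tf_i$ and $y=Tw$. Then $y\ge(\min_iw_i)\mathbf 1$ is interior, and (4) gives
$$0\le\sum_iw_i^{-1}Q(\mathbf 1-w_iy^{-1})p_i=T(w^{-1})-y^{-1}.$$
Apply this to $w+t\mathbf 1$ and use $\log w=\int_0^\infty[(1+t)^{-1}\mathbf 1-(w+t\mathbf 1)^{-1}]\,dt$. ∎

**Theorem 1.** If $\mathcal C$ is symmetric, then (5) is a real-analytic, strongly convex, plant-independent BLF for $\mathcal X=\mathcal X(a,b,c)$. For every $\kappa$-contractive matrix $A$,

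$$\langle\nabla V(e),Ae\rangle\le-\kappa V(e),\qquad e\in\mathcal X. \tag{6}$$

*Proof.* Work in the product algebra $\mathbb R^d\times\mathbb R$, and set
$$Se=\big(Q(a^{-1/2})e,\ -\langle c,e\rangle/b\big),\qquad\mu=\big(Q(a^{1/2})c,\ b\big),\qquad w=\mathbf 1+Se .$$
The vector $\mu$ is interior to the product cone, and $S$ is an isomorphism onto $\mu^\perp$. We have $e\in\mathcal X$ exactly when $w$ is interior. Moreover, $V(e)=-\langle\mu,\log w\rangle$. Thus $V$ is analytic, $V(0)=0$ and $\nabla V(0)=-S^T\mu=0$.

Write $\mu=\delta\mathbf 1+\mu'$ with $\delta>0$ and $\mu'\ge0$, so that
$$V=-\delta\operatorname{tr}\log w-\langle\mu',\log w\rangle .$$
The second term is convex, by Lemma 2b applied to $(w_1,w_2)\mapsto\theta w_1+(1-\theta)w_2$ with $0\le\theta\le1$. It is bounded below, since $\log w\le w$ and $w$ is bounded. The first term diverges at $\partial\mathcal X$. Its Hessian $\delta S^TQ(w)^{-1}S$ is uniformly positive definite, again because $w$ is bounded. This proves strong convexity, (B1) and (B2).

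Let $T$ be linear with $T\mathcal X\subset\mathcal X$. Define $\hat T(s\mathbf 1+Se)=s\mathbf 1+STe$. This map fixes $\mathbf 1$ and preserves $\langle\mu,\cdot\rangle$. It also preserves the cone, because every interior point is a positive multiple of some $\mathbf 1+Se$ with $e\in\mathcal X$. By Lemma 2b,
$$V(Te)=-\langle\mu,\log\hat Tw\rangle\le-\langle\mu,\hat T\log w\rangle=V(e).$$
Taking $T=\exp(tA)$ gives (B3). If $A+\kappa I$ is safe, then (B3) and convexity give
$$\langle\nabla V,Ae\rangle\le-\kappa\langle\nabla V,e\rangle\le-\kappa V.\qquad∎$$

**Remark 2.** For the orthant, (5) is a multiple of the relative entropy of the weighted slacks. For matrices, it is a multiple of a Belavkin–Staszewski entropy. In these cases the monotonicity is known [9], [11].

## IV. Characterization of symmetric cones

We now turn to the converse. Here $\mathcal C$ is an arbitrary proper cone, and we may assume $d\ge2$.

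Suppose that $V$ is $C^2$ and satisfies (B1) near the origin, and is nonincreasing there along $\dot e=Ae$. Expanding to second order shows that $G=\nabla^2V(0)$ satisfies $G\succ0$ and

$$GA+A^TG\preceq0. \tag{7}$$

We first turn (7) into linear identities for $G$. These identities yield a conserved quantity, from which we recover self-duality and homogeneity.

### A. From safe systems to splittings

**Lemma 3.** Let $\mathcal X$ be a bounded open convex set containing $0$, and let $G\succ0$ satisfy (7) for all safe $A$. Suppose that $\ell\neq0$ attains its maximum over $\overline{\mathcal X}$ at $q$ and its minimum at $q'$, and that $0\in[q',q]$. Then $Gq$ is a multiple of $\ell$.

*Proof.* The projection $T=q\ell^T/\langle\ell,q\rangle$ maps $\overline{\mathcal X}$ onto $[q',q]$. By (3), $A=T-I$ is safe. Since $Aq=0$, the semidefinite form in (7) vanishes at $q$, and so $(GA+A^TG)q=0$. This reads $Gq=T^TGq$, which is a multiple of $\ell$. ∎

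**Definition 3.** A *splitting* of an interior pair $(a,c)$ is a pair $(z,\ell)$ such that, with $z'=a-z$ and $\ell'=c-\ell$,
$$z,z'\in\mathcal C,\qquad\ell,\ell'\in\mathcal C^*,\qquad\langle\ell,z'\rangle=\langle\ell',z\rangle=0 .$$
A *scaling* of $(a,c)$ is a matrix $G\succ0$ such that $Gz=\ell$ for every splitting.

If $(z,\ell)$ is a splitting, then so is $(z',\ell')$, and $\langle c,z\rangle=\langle\ell,z\rangle=\langle\ell,a\rangle$. In particular, $z=0$ exactly when $\ell=0$. The pair $(a,c)$ is a splitting of itself, so a scaling satisfies $Ga=c$. A scaling is not required to map $\mathcal C$ into $\mathcal C^*$.

**Lemma 4.** If some $G\succ0$ satisfies (7) for all matrices that are safe for $\mathcal X(a,b,c)$, then $(a,c)$ has a scaling.

*Proof.* Let $N=\langle c,a\rangle+b$. Take a splitting with $z\ne0$ and put $\tau=\langle c,z\rangle\in(0,N)$. On $\overline{\mathcal X}$ we have $0\le\langle\ell,a+e\rangle\le N$. The upper and lower bounds are attained at
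$$q=\frac N\tau z-a,\qquad q'=\frac N{N-\tau}z'-a .$$
Both points lie in $\overline{\mathcal X}$, and $\tau q+(N-\tau)q'=0$. By Lemma 3, $G(z-\tau a/N)$ is a multiple of $\ell$.

The case $z=a$ shows that $Ga$ is a positive multiple of $c$. Rescale $G$ so that $Ga=(N/b)c$. For a splitting with $z,z'\neq0$, there are numbers $\theta,\theta'$ with
$$Gz-\frac{\langle c,z\rangle}bc=\theta\ell,\qquad Gz'-\frac{\langle c,z'\rangle}bc=\theta'\ell'.$$
Adding gives $c=\theta\ell+\theta'\ell'$, and pairing with $z$ gives $\theta=1$. Hence $G-cc^T/b$ maps $z$ to $\ell$ for every splitting. It is positive definite because $\langle c,G^{-1}c\rangle=b\langle c,a\rangle/N<b$. ∎

In the next two subsections we work under the following assumption. It passes from $\mathcal C$ to $\mathcal C^*$ when $G$ is replaced by $G^{-1}$.

**Assumption 1.** Every interior pair has a scaling.

### B. A conserved quantity

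For an interior pair, define

$$\lambda(a,c)=\min\left\{\frac{\langle c,p\rangle\langle m,a\rangle}{\langle m,p\rangle}:\ p\in\mathcal C,\ m\in\mathcal C^*,\ \langle m,p\rangle>0\right\}. \tag{8}$$

For matrices this is the least eigenvalue of $ac$. In general it is a homogeneous form of the *boundariness* of [24], and is related to Minkowski's measure of asymmetry.

The reciprocal $1/\lambda$ is a maximum over unit vectors $p\in\mathcal C$ and $m\in\mathcal C^*$. Hence $\lambda$ is positive and locally Lipschitz, and the minimum is attained. Let $\mathcal M(a,c)$ be the compact set of minimizers $(p,m)$, normalized by
$$\langle c,p\rangle=\langle m,a\rangle=\langle m,p\rangle=\lambda(a,c).$$
Danskin's theorem gives the one-sided directional derivative

$$\lambda'(a,c;\xi,\eta)=\min_{(p,m)\in\mathcal M(a,c)}\big[\langle m,\xi\rangle+\langle\eta,p\rangle\big]. \tag{9}$$

Directly from (8), for all $p\in\mathcal C$ and $m\in\mathcal C^*$,

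$$\lambda(a,c)\,p\le\langle c,p\rangle a,\qquad\lambda(a,c)\,m\le\langle m,a\rangle c. \tag{10}$$

It follows that *every element of $\mathcal M(a,c)$ is a splitting of $(a,c)$*. Using minimizers as test pairs in (8), we also obtain

$$\lambda(\tilde a,c)\le\langle m,\tilde a\rangle,\qquad\lambda(a,\tilde c)\le\langle\tilde c,p\rangle \tag{11}$$

for all $(p,m)\in\operatorname{conv}\mathcal M(a,c)$ and all interior $\tilde a,\tilde c$.

**Lemma 5.** Let $(z,\ell)$ be a splitting of $(a,c)$. Put $a_s=sz+z'$ and $c_s=\ell/s+\ell'$. Then $\lambda(a_s,c_s)=\lambda(a,c)$ for all $s>0$.

*Proof.* The pair $(a_s,c_s)$ is interior and has the splitting $(sz,\ell/s)$. Let $G$ be a scaling of this pair. For every $(p,m)\in\mathcal M(a_s,c_s)$,
$$\langle m,sz\rangle=\langle Gp,sz\rangle=\langle G(sz),p\rangle=\langle\ell/s,p\rangle .$$
By (9), the right derivative of $s\mapsto\lambda(a_s,c_s)$ is the minimum of $\langle m,z\rangle-\langle\ell,p\rangle/s^2$, which is zero. The function is locally Lipschitz, so it is constant. ∎

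The next lemma is the key step. Its proof differentiates this conservation law with respect to the splitting.

**Lemma 6.** Let $(z,\ell)$ be a splitting of $(a,c)$ such that $z'$ is a regular point of $\partial\mathcal C$ and $\ell'$ is a regular point of $\partial\mathcal C^*$. Then there is $\beta\in(0,\langle c,z'\rangle]$ such that

$$\lambda(\sigma z+z',c)=\min\{\sigma\langle\ell,z\rangle,\ \beta\}\qquad\text{for all }\sigma>0. \tag{12}$$

*Proof.* Denote the left side by $f(\sigma)$ and put $\beta=\sup f$. Testing (8) with $(z,\ell)$ and with $(z',\ell')$ gives $f(\sigma)\le\sigma\langle\ell,z\rangle$ and $\beta\le\langle c,z'\rangle$. By continuity, it suffices to show that $f(\sigma)\in\{\sigma\langle\ell,z\rangle,\beta\}$ for all but finitely many $\sigma$.

*Step 1: Two complementary tangent spaces.* Apply Lemma 1 to $\mathcal C^*$ at $\ell'$ and to $\mathcal C$ at $z'$. The pairs $(\sigma z,\ell')$ and $(z',\ell)$ can be moved through complementary pairs with arbitrary velocities in
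$$L_1=\{(\sigma H'k+\theta z,\ k):k\perp z,\ \theta\in\mathbb R\},\qquad L_2=\{(h,\ Hh+\theta\ell):h\perp\ell,\ \theta\in\mathbb R\},$$
respectively. The matrices $H,H'$ do not depend on $\sigma$, and both subspaces have dimension $d$.

Let $\Pi=I-z\ell^T/\langle\ell,z\rangle$. If $(h,k)\in L_1\cap L_2$, then $h=\sigma\Pi H'k$ and $k=\Pi^THh$. Therefore $\mathbb R^{2d}=L_1\oplus L_2$ unless $\det(I-\sigma\Pi H'\Pi^TH)=0$. This excludes finitely many $\sigma$. Fix any other value, and put
$$a_s=s\sigma z+z',\qquad c_s=\ell/s+\ell',\qquad\mathcal M_s=\mathcal M(a_s,c_s).$$

*Step 2: Differentiating Lemma 5.* Move the two complementary pairs with velocities $v_i=(\xi_i,\eta_i)\in L_i$. For small displacements they still form a splitting of an interior pair, so Lemma 5 applies. The velocity of $(a_s,c_s)$ is $(s\xi_1+\xi_2,\ \eta_1+\eta_2/s)$. Since $\lambda$ is locally Lipschitz, the $o(\varepsilon)$ terms do not affect its directional derivative. Hence (9) gives, for every $s>0$,

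$$\min_{(p,m)\in\mathcal M_s}\big\langle(sm,p),\ v_1+v_2/s\big\rangle=\min_{(p,m)\in\mathcal M_1}\big\langle(m,p),\ v_1+v_2\big\rangle. \tag{13}$$

Each side is the minimum of a compact family of linear functionals of $(v_1,v_2)\in L_1\times L_2$. The two families must therefore have the same convex hull.

Fix $(p,m)\in\mathcal M_1$. Since $\mathbb R^{2d}=L_2^\perp\oplus L_1^\perp$, we may write
$$(m,p)=(m^0,p^0)+(m^1,p^1),\qquad(m^0,p^0)\in L_2^\perp,\quad(m^1,p^1)\in L_1^\perp .$$
Some $(p_s,m_s)\in\operatorname{conv}\mathcal M_s$ defines the same functional in (13) as $(p,m)$ does. Comparing the functionals on $L_1$ and on $L_2$ gives
$$(sm_s,p_s)=(m^0,p^0)+s\,(m^1,p^1).$$
Since $0\le m_s\le c_s$, we have $0\le m^0+sm^1\le\ell+s\ell'$ for all $s>0$. Letting $s\to0$ and $s\to\infty$ yields
$$0\le m^0\le\ell,\qquad0\le m^1\le\ell'.$$

*Step 3: The two cases.* Suppose that $m^1\ne0$. We have $0\le m^1\le m$, $a_1-p\in\mathcal C$ and $\langle m,a_1-p\rangle=0$. Hence $\langle m^1,p\rangle=\langle m^1,a_1\rangle>0$, and $(p,m^1)$ attains the minimum in (8). Since $m^1\le\ell'$, we also have $\langle m^1,z\rangle=0$. The ratio in (8) for this test pair is thus unchanged when $\sigma$ varies. It bounds $f$ everywhere, so $f(\sigma)=\beta$.

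Suppose that $m^1=0$. Then $0\le m\le\ell$, so $m$ is a normal at the smooth point $z'$. Thus $m=\theta\ell$ with $0<\theta\le1$. The vector $c-m=(1-\theta)c+\theta\ell'$ vanishes on $p\neq0$, which forces $\theta=1$. Therefore $f(\sigma)=\langle m,a_1\rangle=\sigma\langle\ell,z\rangle$. ∎

### C. Self-duality and homogeneity

For $c\in\operatorname{int}\mathcal C^*$, let $\mathcal B_c=\{p\in\mathcal C:\langle c,p\rangle=1\}$. This set is compact.

**Lemma 7.** Let $c\in\operatorname{int}\mathcal C^*$, and let $\ell$ be exposed with $\max_{\mathcal B_c}\ell=1$. Then there are $a^*\in\operatorname{int}\mathcal C$ with $\lambda(a^*,c)=1$, a number $\rho>0$, and pairs $(z,\ell)\in\mathcal M(a^*,c)$ and $(\bar p,\bar m)\in\operatorname{conv}\mathcal M(a^*,c)$ such that

$$a^*=z+\rho\bar p,\qquad c=\ell+\rho\bar m,\qquad\langle c,a^*\rangle=1+\rho. \tag{14}$$

*Proof.* Put $\ell'=c-\ell\in\partial\mathcal C^*$ and $F=\mathcal C\cap\ell^\perp$. The face $F$ contains a smooth point. A normal at a point of its relative interior $\operatorname{ri}F$ vanishes on all of $F$. Hence every point of $\operatorname{ri}F$ is smooth, with normal $\ell$.

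*Step 1: Extending (12) to the face.* Choose regular points $\ell_j'\to\ell'$ of $\partial\mathcal C^*$, with normals $z_j\in\mathcal B_c$. Passing to a subsequence, let $z_j\to z$. Then $\langle\ell',z\rangle=0$ and $\langle\ell,z\rangle=1$.

Let $y\in\operatorname{ri}F$. No nonzero element of $\mathcal C^*$ vanishes on both $y$ and $z$, so $z+y$ is interior. Choose regular points $y_j\to y$ of $\partial\mathcal C$. Since $y$ is smooth, their normals $\ell_j$ of length $|\ell|$ converge to $\ell$. For large $j$, Lemma 6 applies to the splitting $(z_j,\ell_j)$ of $(z_j+y_j,\ \ell_j+\ell_j')$. Taking a limit along a subsequence gives

$$\lambda(\sigma z+y,c)=\min\{\sigma,\beta(y)\},\qquad0<\beta(y)\le\langle c,y\rangle, \tag{15}$$

for all $\sigma>0$. The function $\beta(y)=\sup_\sigma\lambda(\sigma z+y,c)$ is positively homogeneous. On $\mathcal B_c\cap\operatorname{ri}F$ it equals $\lambda(z+y,c)$, so it is continuous.

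*Step 2: Maximizing $\beta$.* Fix $p_0\in\mathcal B_c\cap\operatorname{ri}F$ and take $\sigma\ge\beta(y)$. By Lemma 5,
$$\lambda(s\sigma z+y,\ \ell/s+\ell')=\beta(y)\qquad\text{for all }s>0 .$$
Then (10) gives $\beta(y)p_0\le s\sigma z+y$. Letting $s\to0$, we get $y\in\beta(y)p_0+F$. Every limit point of a maximizing sequence for $\beta$ on $\mathcal B_c\cap\operatorname{ri}F$ therefore lies in $\operatorname{ri}F$, and the maximum is attained.

Rescale a maximizer to a point $y^*$ with $\beta(y^*)=1$. Put $\rho=\langle c,y^*\rangle$ and $a^*=z+y^*$. Then $\lambda(a^*,c)=1$, $(z,\ell)\in\mathcal M(a^*,c)$ and $\langle c,a^*\rangle=1+\rho$.

*Step 3: The optimality condition.* For $\sigma>0$ and $y\in\operatorname{ri}F$,
$$\lambda(\sigma z+y,c)\le\beta(y)\le\langle c,y\rangle/\rho=\langle\ell',\sigma z+y\rangle/\rho ,$$
with equality at $a^*$. Let $W=\mathbb Rz+\operatorname{span}F$. By (9),
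$$\min_{(p,m)\in\mathcal M(a^*,c)}\langle m,h\rangle\le\langle\ell',h\rangle/\rho\qquad\text{for all }h\in W .$$
By separation, there is $(\bar p,\bar m)\in\operatorname{conv}\mathcal M(a^*,c)$ with $\rho\bar m-\ell'\perp W$. In particular, $\langle\bar m,z\rangle=0$.

Let $G$ be a scaling of $(a^*,c)$. Then $Gz=\ell$, $Gy^*=\ell'$ and $G\bar p=\bar m$. Symmetry gives $\langle\ell,\bar p\rangle=\langle\bar m,z\rangle=0$, so $\bar p\in F$. The vector $v=\rho\bar p-y^*$ thus lies in $W$, while $Gv=\rho\bar m-\ell'$ is orthogonal to $W$. Since $G\succ0$, we conclude that $v=0$ and $Gv=0$. This is (14). ∎

Call an interior pair $(a,c)$ *central* if $\lambda(a,c)=1$ and
$$\langle c,a\rangle\le\langle c,\tilde a\rangle\ \text{ whenever }\lambda(\tilde a,c)=1,\qquad\langle c,a\rangle\le\langle\tilde c,a\rangle\ \text{ whenever }\lambda(a,\tilde c)=1 .$$
This notion is unchanged when $\mathcal C$ and $\mathcal C^*$ are interchanged.

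**Lemma 8.** Every $c\in\operatorname{int}\mathcal C^*$ belongs to a central pair. If $(a,c)$ is central and $G$ is a scaling of it, then $G\mathcal C=\mathcal C^*$. Moreover, each exposed $\ell$ has a unique maximizer $z$ on $\mathcal B_c$, and

$$\langle\ell,a\rangle=\langle\ell,z\rangle,\qquad G^{-1}\ell=\langle\ell,z\rangle\,z. \tag{16}$$

*Proof.* By (11) and (14), the pair $(a^*,c)$ of Lemma 7 is central.

Now let $(a,c)$ be any central pair. Let $\ell$ be exposed, and normalize it by $\max_{\mathcal B_c}\ell=1$. With the objects that Lemma 7 provides for this $\ell$, (11) gives $\langle\ell,a\rangle\ge1$ and $\langle\bar m,a\rangle\ge1$. On the other hand,
$$\langle\ell,a\rangle+\rho\langle\bar m,a\rangle=\langle c,a\rangle\le\langle c,a^*\rangle=1+\rho .$$
Thus $\langle\ell,a\rangle=1$. Every maximizer $z$ of $\ell$ on $\mathcal B_c$ then satisfies $(z,\ell)\in\mathcal M(a,c)$, and so $z=G^{-1}\ell$. This proves uniqueness and (16).

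The exposed vectors generate $\mathcal C^*$, so $G^{-1}\mathcal C^*\subset\mathcal C$. The same argument with the two cones interchanged gives $G\mathcal C\subset\mathcal C^*$. ∎

**Lemma 9.** Under Assumption 1, the cone $\mathcal C$ is symmetric.

*Proof.* Let $G_c$ be a scaling of a central pair $(a,c)$. The unique maximizer in (16) depends continuously on $c$, by compactness. Applying (16) to a basis of exposed vectors shows that $G_c$ is determined by $c$ and is continuous in $c$.

If $p$ spans an exposed ray of $\mathcal C$, then $\ell=G_cp$ is exposed. By (16), $\langle\ell,G_c^{-1}\ell\rangle=\langle\ell,a\rangle^2$. Since $G_ca=c$, this becomes

$$\langle G_cp,p\rangle^{1/2}=\langle c,p\rangle. \tag{17}$$

Fix $c_0\in\operatorname{int}\mathcal C^*$ and choose coordinates in which $G_{c_0}=I$. Then $\mathcal C=\mathcal C^*$, so the cone is self-dual. Every $G_c$ now lies in the automorphism group of $\mathcal C$, which is a closed matrix group. In a closed matrix group, the logarithm of an element sufficiently close to $I$ belongs to the Lie algebra [25, Thm. 3.42]. Hence $R=G_c^{1/2}$ is an automorphism for $c$ near $c_0$, and it permutes the exposed rays.

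Apply (17) to $(c,p)$ and to $(c_0,Rp)$. This gives
$$\langle c,p\rangle=|Rp|=\langle c_0,Rp\rangle .$$
Such vectors $p$ span $\mathbb R^d$, so $c=Rc_0$. The orbit of $c_0$ therefore contains a neighborhood of $c_0$. As $c_0$ was arbitrary, all orbits in the connected set $\operatorname{int}\mathcal C^*$ are open. There is thus only one orbit. ∎

### D. Main result

**Theorem 2.** For a proper cone $\mathcal C\subset\mathbb R^d$, the following statements are equivalent.

1. $\mathcal C$ is symmetric.
2. Every set $\mathcal X(a,b,c)$ has a real-analytic, strongly convex, plant-independent BLF.
3. For every interior pair $(a,c)$, there is $b>0$ such that $\mathcal X(a,b,c)$ has a plant-independent BLF.
4. For every interior pair $(a,c)$, there is $G\succ0$ such that $GA+A^TG\prec0$ for all $A$ satisfying

$$\exp(tA)\mathcal C\subset\mathcal C\ \ (t\ge0),\qquad-Aa\in\operatorname{int}\mathcal C,\qquad-A^Tc\in\operatorname{int}\mathcal C^*. \tag{18}$$

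If $\mathcal C$ is not symmetric, then some interior pair $(a,c)$ has the following property. For every $b>0$, there are finitely many matrices, contractive for $\mathcal X(a,b,c)$, that have no common $C^2$ Lyapunov function satisfying (B1) on any neighborhood of the origin.

*Proof.* Theorem 1 gives 1 ⇒ 2, and 2 ⇒ 3 is immediate. The implication 3 ⇒ 1 follows from (7) and Lemmas 4 and 9.

For 1 ⇒ 4, apply an automorphism so that $a=\mathbf 1$. Define $G\succ0$ by $\langle v,Gv\rangle=\langle c,v^2\rangle$. If $A$ satisfies (18), then so does $A+\varepsilon I$ for small $\varepsilon>0$. Integration shows that $T=\exp(t(A+\varepsilon I))$ satisfies $T\mathbf 1\le\mathbf 1$ and $T^Tc\le c$. By Lemma 2a,
$$\langle c,(Tv)^2\rangle\le\langle c,T(v^2)\rangle\le\langle c,v^2\rangle .$$
Differentiating at $t=0$ gives $GA+A^TG\preceq-2\varepsilon G$.

For 4 ⇒ 1, take a splitting with $z\ne0$. The matrix $z\ell^T/\langle\ell,z\rangle-(1+\varepsilon)I$ satisfies (18) for every $\varepsilon>0$. So (7) holds at $\varepsilon=0$, and the last two sentences of the proof of Lemma 3 show that $Gz$ is a multiple of $\ell$. Normalize $G$ so that $Ga=c$. If $Gz=\theta\ell$ and $Gz'=\theta'\ell'$, then $c=\theta\ell+\theta'\ell'$, and pairing with $z$ gives $\theta=1$. Thus $G$ is a scaling, and Lemma 9 applies.

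For the last assertion, Lemma 9 gives an interior pair without a scaling. Fix $b>0$. By Lemma 4, no $G\succ0$ satisfies (7) for all safe $A$.

No nonzero $G\succeq0$ does so either. Indeed, suppose that $Gv=0$ with $v\ne0$. For any $w$ and small $\varepsilon>0$, the matrix $A=\varepsilon wv^T-I$ is safe by (3). The form in (7) vanishes at $v$, so $GAv=0$. Hence $Gw=0$ for all $w$.

Every safe matrix is a limit of contractive ones. Therefore the closed conditions (7), with $A$ contractive, have no common solution in the compact set $\{G\succeq0:\operatorname{tr}G=1\}$. Finitely many of them already have none, and these exclude the Hessian of any function with the stated properties. ∎

Lemma 3 also decides three other natural extensions of an interval.

**Corollary 1.** Let $d\ge2$.

a. No box $\prod_i(-a_i,b_i)$ has a plant-independent BLF.

b. A bounded open convex set with $\mathcal X=-\mathcal X$ has one if and only if it is an ellipsoid.

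c. The interior of a polytope has one for every interior position of the origin if and only if the polytope is a simplex.

*Proof.* a. Apply Lemma 3 with $\ell$ the first coordinate vector, $q=(b_1,\varepsilon,0,\dots,0)$ and $q'=-(a_1/b_1)q$. Two small values of $\varepsilon$ give independent vectors with parallel images under $G$, which is impossible.

b. Lemma 3 with $q'=-q$ shows that every supporting normal at $q\in\partial\mathcal X$ is parallel to $Gq$. The boundary is therefore $C^1$, and $\langle q,Gq\rangle$ is constant on it. Conversely, for an ellipsoid the function of Remark 1 is smooth.

c. A simplex is of the form (2) for a cone isomorphic to the orthant, so Theorem 1 gives sufficiency. For necessity, let $\ell$ be minimal on a facet $F$ and maximal at a vertex $v$. Place the origin midway between $v$ and a point of $\operatorname{ri}F$. The argument in part a then shows that $v$ is the only maximizer of $\ell$.

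Let $r$ belong to the relative boundary of $F$. It lies on a second facet, on which a functional $\ell_2$ independent of $\ell$ is minimal. For small $\varepsilon>0$, both $\ell$ and $\ell+\varepsilon\ell_2$ are minimal at $r$ and maximal at $v$. By Lemma 3, the segment $[r,v]$ cannot meet the interior.

The pyramid $\operatorname{conv}(F\cup\{v\})$ thus has its boundary in that of the polytope, and so equals the polytope. Every facet therefore misses exactly one vertex. Since every vertex is missed by some facet, the vertices are affinely independent. ∎

**Remark 3.** Theorem 2 concerns all interior pairs of a cone. It does not exclude a plant-independent BLF for a particular set (2) over a nonsymmetric cone. Neither it nor Corollary 1 excludes smooth BLFs that depend on the plant.

## V. Control design and analysis

Let $\mathcal C$ be symmetric, let $\mathcal X=\mathcal X(a,b,c)$, and let $V$ be the function (5), with $V\ge\Gamma|e|^2$. Consider

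$$\dot e=A(t)e+B\big(u+\delta(t)\big), \tag{19}$$

where $A$ and $\delta$ are unknown, bounded and piecewise continuous. The known matrix $B$ may have rank less than $d$.

**Assumption 2.** There are $\kappa>0$ and matrices $K(t)$ with $\|K(t)\|\le\bar K$ such that $A(t)+BK(t)$ is $\kappa$-contractive for every $t$. The controller knows none of $\kappa$, $K$ and $\bar K$.

**Theorem 3.** Under Assumption 2, apply $u=-kB^T\nabla V(e)$ with any $k>0$. Every solution of (19) that starts in $\mathcal X$ exists for all $t\ge0$ and stays in a compact subset of $\mathcal X$, and its input is bounded. If $\delta=0$ and $\nu:=\kappa-\bar K^2/(4k\Gamma)>0$, then
$$|e(t)|^2\le\Gamma^{-1}V(e(0))\exp(-\nu t).$$

*Proof.* Put $v=B^T\nabla V(e)$. Applying (6) to $A+BK$ gives
$$\dot V\le-\kappa V+\langle v,\delta-Ke\rangle-k|v|^2\le-\kappa V+\frac{|\delta-Ke|^2}{4k}.$$
The last term is bounded because $\mathcal X$ is bounded. Hence $V$ is bounded along the solution, and (B2) gives the first assertions. If $\delta=0$, then (B1) gives $\dot V\le-\nu V$. ∎

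The backstepping design of [1], [3] also carries over. Consider the known plant
$$\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1},\qquad1\le i\le n,$$
with $x_i\in\mathbb R^d$ and $x_{n+1}=u$. Assume that $f_i,g_i$ are smooth and each $g_i$ is invertible. Let $y_d$ be a smooth reference that is bounded together with its first $n$ derivatives. Put $e_1=x_1-y_d$ and $e_{i+1}=x_{i+1}-\alpha_i$.

*Step 1:* Choose any $\kappa_1$-contractive matrix $A$, and set $\alpha_1=g_1^{-1}(-f_1+\dot y_d+Ae_1)$.

*Step 2:* Set $\alpha_2=g_2^{-1}\big(-f_2+\dot\alpha_1-\kappa_2e_2-g_1^T\nabla V(e_1)\big)$ with $\kappa_2>0$.

*Step $i$ $(3\le i\le n)$:* Set $\alpha_i=g_i^{-1}\big(-f_i+\dot\alpha_{i-1}-\kappa_ie_i-g_{i-1}^Te_{i-1}\big)$ with $\kappa_i>0$.

**Corollary 2.** Let $u=\alpha_n$ and $e_1(0)\in\mathcal X$. Then $e_1(t)\in\mathcal X$ for all $t\ge0$, all signals are bounded, and $e_1,\dots,e_n$ converge to zero exponentially.

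*Proof.* Let $V_n=V(e_1)+\frac12\sum_{i=2}^n|e_i|^2$. The cross terms in $\dot V_n$ cancel, and (6) gives
$$\dot V_n\le-\min\{\kappa_1,2\kappa_2,\dots,2\kappa_n\}\,V_n .$$
By (B1) and (B2), the errors decay exponentially and $e_1$ stays in a compact subset of $\mathcal X$. Boundedness of $x_1,\alpha_1,x_2,\dots,\alpha_n$ follows successively from continuity, and this excludes finite escape. ∎

## VI. Examples

We give two examples in which a plant-independent BLF exists and two in which it does not.

First, take the constraints $e_1>-1$, $e_2>-1$, $e_1+e_2<1$, and the plant
$$\dot e_1=-3e_1+\theta_0(t)e_2,\qquad\dot e_2=\theta_1(t)e_1+\theta_2(t)e_2+u .$$
The coefficients are unknown, bounded and piecewise continuous, with $|\theta_0|\le1$. The linear feedback that produces $\dot e_2=-3e_2$ gives $A+BK+I=2(T-I)$, where $Te=(\theta_0e_2/2,\,0)$. Since $|e_2|\le2$ on $\overline{\mathcal X}$, the map $T$ sends $\overline{\mathcal X}$ into itself. Assumption 2 thus holds with $\kappa=1$. By Theorem 3, the feedback
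$$u=k\left(\frac1{1+e_2}-\frac1{1-e_1-e_2}\right)$$
enforces all three constraints for every $k>0$. It gives exponential convergence when $k$ is large enough.

Second, let $e$ be the deviation of a covariance matrix from a target $a\succ0$, subject to $a+e\succ0$ and $\operatorname{tr}e<b$. Formula (5) becomes
$$V(e)=-\operatorname{tr}\big[a\log(I+a^{-1/2}ea^{-1/2})\big]+b\log\frac b{b-\operatorname{tr}e}.$$
The matrices $a$ and $e$ need not commute.

Third, let $\mathcal C=\{(v,\tau)\in\mathbb R^2\times\mathbb R:\|v\|_q\le\tau\}$ with $1<q<\infty$, and take $a=c=(0,0,1)$. For $\|v\|_q=1$, put $v_i^*=\operatorname{sgn}(v_i)|v_i|^{q-1}$. Then $z=\frac12(v,1)$ and $\ell=\frac12(v^*,1)$ form a splitting. A scaling would map $(v,0)$ to $(v^*,0)$. The coordinate vectors force it to be the identity on this plane, which is consistent only for $q=2$. For $q\ne2$, there is thus no plant-independent BLF for any $b$.

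Finally, on the square $(-1,1)^2$, consider
$$A_\pm=\begin{pmatrix}-1/5&0\\ \pm1&-6/5\end{pmatrix}$$
and the two matrices obtained by exchanging the coordinates. All four are $\frac15$-contractive by (3). Averaging a common solution $G\succ0$ of (7) over the symmetries of the square would make $I$ a solution. However, $\det(A_++A_+^T)=-1/25<0$. These four plants therefore share no $C^2$ Lyapunov function with a quadratic lower bound. In particular, the sum of two copies of (1) does not certify them.

## VII. Conclusion

We determined when a smooth barrier Lyapunov function can be chosen from a conic asymmetric constraint alone and still certify every safe linear system. This is possible for all bounds and weights exactly when the cone is symmetric. In that case the logarithmic function of [1] has the explicit extension (5), which certifies every contraction rate and yields a safe feedback for plants that some linear feedback makes contractive. The same cones are the only ones on which every pair of linear certificates determines a common quadratic certificate. We leave open the classification of individual convex sets beyond the cases treated here.

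## References

[1] S. T. Rayabagi, S. R. Kumar, D. Pal and D. Mukherjee, "On unified asymmetric barrier Lyapunov functions," arXiv:2609.19886, 2026.

[2] K. B. Ngo, R. Mahony and Z.-P. Jiang, "Integrator backstepping using barrier functions for systems with multiple state constraints," *Proc. IEEE Conf. Decision and Control*, 2005.

[3] K. P. Tee, S. S. Ge and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[4] X. Jin, "Adaptive fixed-time control for MIMO nonlinear systems with asymmetric output constraints using universal barrier functions," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[5] F. Blanchini and S. Miani, *Set-Theoretic Methods in Control*. Birkhäuser, 2008.

[6] Y. Meng and J. Liu, "Characterization of safe stabilization and control Lyapunov-barrier functions via Zubov equation formulation," arXiv:2604.00941, 2026.

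[7] B. Wang and M. Krstic, "Construction of control Lyapunov-barrier functions from CLF-CBF pairs," arXiv:2609.11746, 2026.

[8] C. Feller and C. Ebenbauer, "Weight recentered barrier functions and smooth polytopic terminal set formulations for linear model predictive control," *Proc. American Control Conf.*, 2015.

[9] T. Morimoto, "Markov processes and the H-theorem," *J. Phys. Soc. Japan*, vol. 18, 1963.

[10] V. P. Belavkin and P. Staszewski, "C*-algebraic generalization of relative entropy and entropy," *Ann. Inst. H. Poincaré A*, vol. 37, 1982.

[11] F. Hiai and M. Mosonyi, "Different quantum f-divergences and the reversibility of quantum operations," *Rev. Math. Phys.*, vol. 29, 2017.

[12] A. Rantzer, "Scalable control of positive systems," *Eur. J. Control*, vol. 24, 2015.

[13] J. Shen and J. Lam, "Input–output gain analysis for linear systems on cones," *Automatica*, vol. 77, 2017.

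[14] O. Dalin, A. Ovseevich and M. Margaliot, "On special quadratic Lyapunov functions for linear dynamical systems with an invariant cone," *IEEE Trans. Automat. Control*, vol. 69, 2024.

[15] O. Güler, "Barrier functions in interior point methods," *Math. Oper. Res.*, vol. 21, 1996.

[16] C. Walsh, "Gauge-reversing maps on cones, and Hilbert and Thompson isometries," *Geom. Topol.*, vol. 22, 2018.

[17] P. Harremoës, "Maximum entropy and sufficiency," *AIP Conf. Proc.*, vol. 1853, 2017.

[18] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*. Oxford Univ. Press, 1994.

[19] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[21] J. M. Danskin, *The Theory of Max-Min*. Springer, 1967.

[22] R. V. Kadison, "A generalized Schwarz inequality and algebraic invariants for operator algebras," *Ann. of Math.*, vol. 56, 1952.

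[23] M.-D. Choi, "A Schwarz inequality for positive linear maps on C*-algebras," *Illinois J. Math.*, vol. 18, 1974.

[24] E. Haapasalo, M. Sedlák and M. Ziman, "Distance to boundary and minimum-error discrimination," *Phys. Rev. A*, vol. 89, 2014.

[25] B. C. Hall, *Lie Groups, Lie Algebras, and Representations*, 2nd ed. Springer, 2015.
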